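# Portmanteau test for the asymmetric power GARCH model when the volatility is rough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric power GARCH (APGARCH) models are routinely validated by a portmanteau test on the squared residuals. We determine what this test detects when the log-volatility is in fact a continuous process of regularity $H\in(0,1)$, under in-fill asymptotics. The model, power included, is fitted by Gaussian quasi-maximum likelihood after a burn-in period. Under density and moment conditions, and a scaling condition on the volatility increments, we obtain the limit of the cumulated residual autocovariances for all fixed orders $p,q\ge1$. If $H<1/2$, the Box–Pierce form of the test with about $\sqrt n$ lags rejects every such model with probability tending to one, whatever the leverage effect. For the APGARCH(1,1) model and a fixed number of lags, the statistic keeps its chi-squared null limit if $H>1/2$ and is bounded in probability if $H=1/2$. If, in addition, the innovations are Gaussian and independent of the volatility, and the power 2 is admissible, the rejection probability tends to the nominal level for $H\ge1/2$ and to one for $H<1/2$. Under the same independence, a recentring extends this dichotomy to other innovation laws and estimates any $H<1/2$ consistently.

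## 1. Introduction

The models of Engle (1982) and Bollerslev (1986) compute the current volatility from past returns $\varepsilon_t$ by a short recursion. Ding, Granger and Engle (1993) let this recursion distinguish gains from losses and act on an arbitrary power. Their APGARCH$(p,q)$ volatility is given by

$$
\zeta_t^\tau=\omega+\sum_{i=1}^q\big\{\alpha_i^+(\varepsilon_{t-i}^+)^\tau+\alpha_i^-(\varepsilon_{t-i}^-)^\tau\big\}+\sum_{j=1}^p\beta_j\zeta_{t-j}^\tau,\tag{1.1}
$$

where $y^\pm=\max(\pm y,0)$. In what follows the power $\tau$ is estimated in a fixed interval $[\underline\tau,\bar\tau]\subset(0,\infty)$.

The fit is usually judged by a statistic of Box and Pierce (1970) type, computed on the squared residuals. Its null distribution was derived by Li and Mak (1994), by Berkes, Horváth and Kokoszka (2003) for GARCH models, and by Carbon and Francq (2011) for (1.1) with a known power. Boubacar Maïnassara, Kadmiri and Saussereau (2022) treated the unknown power. On four exchange rates they found that the APGARCH(1,1) model passes the test, with powers between 1.05 and 1.56.

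To interpret such an acceptance, one must know which other volatilities would have been rejected. General consistency theorems, such as that of Hong and Lee (2003), require some dependence to remain in the limiting residuals. They do not apply to continuous stochastic volatility, the main competitor of GARCH, because a misspecified GARCH filter can track it consistently (Nelson, 1992). The outcome of the test then depends on the fine structure of a vanishing filtering error, at estimated parameter values.

This paper studies that situation. For each $n$, with $n_0=\lceil n^{3/4}\rceil$, we observe

$$
\varepsilon_t=\sigma_t\eta_t,\qquad X_t=\log\sigma_t,\qquad -n_0\le t\le n .
$$

All variables are defined on one probability space. They and the filtration $(\mathcal F_t)$ may depend on $n$. We fix $H\in(0,1)$ and write $\langle f,f'\rangle=\mathbb E f(\eta_t)f'(\eta_t)$, $\|f\|^2=\langle f,f\rangle$ and $S_t^k(f)=\sum_{j=1}^kf(\eta_{t-j})$. The norm of $L^d(\mathbb P)$ is $\|\cdot\|_d$. We make three assumptions.

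**A0:** $X_t$ is $\mathcal F_{t-1}$-measurable, and $\eta_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. The law of $\eta_t$ is fixed and has a bounded density, positive near zero. Moreover $\mathbb E\eta_t^2=1$ and $\mathbb E|\eta_t|^r<\infty$ for some $r>\max(4,\,4H+2,\,2\bar\tau)$.

**A1:** for every $d\ge1$, $\|X_t\|_d\le C_d$ and $\|X_t-X_{t'}\|_d\le C_d(|t-t'|/n)^H$.

**A2:** there are a random variable $V>0$ and a possibly random centred function $\ell$, with $\|\ell\|<\infty$, such that whenever $k\to\infty$ and $k/n\to0$,

$$
\frac{n^{-1}\sum_{t=k+1}^n(X_t-X_{t-k})^2}{(k/n)^{2H}}\xrightarrow{\ \mathbb P\ }V,\qquad
\frac{n^{-1}\sum_{t=k+1}^n(X_t-X_{t-k})S_t^k(f)}{(k/n)^H\sqrt k}\xrightarrow{\ \mathbb P\ }\langle f,\ell\rangle
$$

for every centred $f$ with $\|f\|<\infty$. In $\langle f,\ell\rangle$ and $\|\ell\|$, the function $\ell$ is held fixed.

The function $\ell$ describes the response of volatility to past shocks, including the leverage effect. Diffusions correspond to $H=1/2$, the model of Comte and Renault (1998) to $H>1/2$, and the rough volatility of Gatheral, Jaisson and Rosenbaum (2018) to $H<1/2$.

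The closest earlier results concern filtering. For $H=1/2$ and deterministic coefficients, Nelson and Foster (1994) computed the filtering error and minimised it. They also noted that heavy tails favour absolute returns over squared returns. Buccheri, Corsi, Flandoli and Livieri (2021) pursued this analysis for score-driven models. Jensen and Lange (2010) proved that the estimated GARCH(1,1) persistence tends to one under certain stochastic volatility models. The role of $H=1/2$ below goes back to Muth (1960), who showed that exponential smoothing is optimal for a random walk observed with noise. Dedicated procedures for inference on $H$ are given by Chong, Hoffmann, Liu, Rosenbaum and Szymanski (2024) and by Chong and Todorov (2025). We know of no earlier result on the portmanteau test in this setting.

We show that the test responds mainly to the regularity of the volatility. With enough lags, it rejects every APGARCH model of fixed orders $p,q\ge1$ when $H<1/2$. With a fixed number of lags, the APGARCH(1,1) model passes it as often as a true model would when $H>1/2$. The same happens when $H=1/2$ and the innovations are independent of the volatility and generalised Gaussian, with shape in $[\underline\tau,\bar\tau]$.

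Section 2 describes the quasi-maximum likelihood estimator (QMLE) under **A0**–**A2**. Section 3 contains the results on the test. Section 4 gives examples and returns to the exchange rates. The proofs are collected in Section 5.

## 2. Quasi-maximum likelihood estimation when the model is misspecified

Fix $p,q\ge1$ and $\bar\omega,\bar\alpha>0$. Let $\Delta$ be the set of parameters $\vartheta$ of (1.1) such that

$$
0\le\omega\le\bar\omega,\quad 0\le\alpha_i^\pm\le\bar\alpha,\quad \beta_j\ge0,\quad \textstyle\sum_j\beta_j\le1,\quad \underline\tau\le\tau\le\bar\tau .
$$

The recursion (1.1) is run for $t\ge-n_0$, with $\zeta_t=\varepsilon_t=0$ for $t<-n_0$. Observations with $t\le0$ serve only to remove the effect of these initial values. A QMLE is any measurable solution of

$$
\hat\vartheta_n\in\arg\min_{\vartheta\in\Delta}\ \frac1n\sum_{t=1}^n\Big\{\frac{\varepsilon_t^2}{\zeta_t^2(\vartheta)}+\log\zeta_t^2(\vartheta)\Big\},
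$$

where a summand is $+\infty$ if $\zeta_t(\vartheta)=0$. We write $\hat\zeta_t=\zeta_t(\hat\vartheta_n)$.

The natural rate is $\lambda_n=n^{-2H/(2H+1)}$. For $\vartheta\in\Delta$, put $\bar p=1+\sum_j(j-1)\beta_j$ and

$$
\lambda=\frac{1-\sum_j\beta_j}{\bar p},\qquad a^\pm=\frac{\mathbb E(\eta_t^\pm)^\tau\sum_i\alpha_i^\pm}{\bar p},\qquad a=a^++a^-,\qquad \pi=\frac{a^+}a,\qquad x=\frac\lambda{\lambda_n},
$$

with $\pi=1/2$ if $a=0$. The normalised news impact curve and its centred version are

$$
g(y)=\pi\frac{(y^+)^\tau}{\mathbb E(\eta_t^+)^\tau}+(1-\pi)\frac{(y^-)^\tau}{\mathbb E(\eta_t^-)^\tau},\qquad \psi=\frac{g-1}\tau .
$$

For $\theta=(x,\tau,\pi)\in(0,\infty)\times[\underline\tau,\bar\tau]\times[0,1]$ and $y\geq 0$, define

$$
\gamma_\theta(y)=x^2\|\psi\|^2y-2x\langle\psi,\ell\rangle y^{H+1/2}+Vy^{2H}
$$

and

$$
P(\theta)=\frac12\int_0^\infty xe^{-xy}\gamma_\theta(y)\,dy=\frac{x\|\psi\|^2}2-\Gamma(H+\tfrac32)\langle\psi,\ell\rangle x^{1/2-H}+\frac{\Gamma(2H+1)V}{2x^{2H}} .\tag{2.1}
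$$

The function $P$ is continuous. It tends to infinity as $x\to0$ or $x\to\infty$, uniformly in $(\tau,\pi)$. Its set of minimisers $\mathcal M$ is therefore nonempty and compact.

**Theorem 2.1.** *Under* **A0**–**A2**, *for all fixed $p,q\ge1$, the value $\hat\theta$ associated with $\hat\vartheta_n$ satisfies $\operatorname{dist}(\hat\theta,\mathcal M)\to0$ in probability. Moreover*

$$
\hat\omega+|\hat a-\hat\lambda|=o_{\mathbb P}(\lambda_n^{3/2}),\qquad \frac1n\sum_{t=1}^n\Big(\frac{\sigma_t^2}{\hat\zeta_t^2}-1\Big)^2=4\lambda_n\min P+o_{\mathbb P}(\lambda_n).
$$

The proof is given in Section 5.2. For $H=1/2$, $P$ is a time average of the risk studied by Nelson and Foster (1994). The limit does not depend on $(p,q)$, so raising the orders brings no first-order gain.

## 3. Portmanteau test

Let $s(y)=y^2-1$, $s_t=s(\eta_t)$ and $\kappa=\mathbb E\eta_t^4$. With $\hat\eta_t=\varepsilon_t/\hat\zeta_t$ and $\hat s_t=s(\hat\eta_t)$, set

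$$
r_h=\frac1n\sum_{t=h+1}^ns_ts_{t-h},\qquad \hat r_h=\frac1n\sum_{t=h+1}^n\hat s_t\hat s_{t-h},\qquad \hat\kappa=\frac1n\sum_{t=1}^n\hat\eta_t^4 .
$$

Let $\hat J$ be the empirical second moment matrix of $\partial\log\zeta_t^2(\hat\vartheta_n)/\partial\vartheta$. Let $\hat C_m$ have rows $-n^{-1}\sum_{t>h}\hat s_{t-h}\,\partial\log\zeta_t^2(\hat\vartheta_n)/\partial\vartheta'$, for $1\le h\le m$. With $\hat{\mathbf r}_m=(\hat r_1,\dots,\hat r_m)'$, the Box–Pierce statistic and the statistic of Boubacar Maïnassara et al. (2022) are

$$
Q_m^{\rm BP}=\frac{n\,\hat{\mathbf r}_m'\hat{\mathbf r}_m}{(\hat\kappa-1)^2},\qquad Q_m=n\,\hat{\mathbf r}_m'\hat D^{-1}\hat{\mathbf r}_m,\qquad \hat D=(\hat\kappa-1)^2I_m-(\hat\kappa-1)\hat C_m\hat J^{-1}\hat C_m' .
$$

Both are compared with a quantile of the $\chi^2_m$ law.

We first describe the residual autocovariances at lags of order $1/\lambda_n$, which is the memory of the fitted filter. Put $\varphi_\theta(y)=x\langle\psi,s\rangle y-\langle s,\ell\rangle y^{H+1/2}$ and

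$$
A_\theta(y)=\frac1x\int_{\mathbb R}e^{-x|u|}\{\gamma_\theta(|y+u|)-\gamma_\theta(|u|)\}\,du-2\int_0^ye^{-xu}\varphi_\theta(y-u)\,du .
$$

Put also $\mu(\theta)=4P(\theta)-2x\langle\psi,s\rangle$.

**Theorem 3.1.** *Assume* **A0**–**A2** *and fix $p,q\ge1$. For each $y>0$, with $k=\lceil y/\lambda_n\rceil$,*

$$
\sum_{h=1}^{k-1}\Big(1-\frac hk\Big)\hat r_h=\frac{A_{\hat\theta}(y)}y+o_{\mathbb P}(1).\tag{3.1}
$$

*If $H\ne1/2$, there is no $\theta$ for which $A_\theta$ vanishes on an interval. If $H=1/2$ and $\theta\in\mathcal M$, then $A_\theta''(y)=\{\mu(\theta)+2\langle s,\ell\rangle\}e^{-xy}$.*

In the averaged sense of (3.1), $\hat r_h$ thus behaves like $\lambda_nA''_{\hat\theta}(h\lambda_n)$. The squared residuals can be white on this scale only if $H=1/2$. When $H<1/2$, the departure from whiteness exceeds the sampling noise.

**Theorem 3.2.** *Assume* **A0**–**A2** *with $H<1/2$, and fix $p,q\ge1$. Let $m=m_n$ satisfy $\liminf m\lambda_n>0$ and $m=o(n\lambda_n)$. Then $Q_m^{\rm BP}/m\to\infty$ in probability, so the test based on $Q_m^{\rm BP}$ rejects the APGARCH$(p,q)$ model with probability tending to one. The probability that $\hat D$ is defined and positive definite while the test based on $Q_m$ accepts also tends to zero.*

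The choice $m\asymp\sqrt n$ meets the two conditions for every $H<1/2$.

We now keep $m$ fixed, as in the usual theory under the null hypothesis.

**Theorem 3.3.** *Assume* **A0**–**A2**, *let $p=q=1$, and fix $m$. Then $\hat J$ is invertible with probability tending to one, $\hat D\to(\kappa-1)^2I_m$ in probability, and, for $1\le h\le m$,*

$$
\hat r_h=r_h+\Lambda_h+\lambda_n\mu(\hat\theta)+o_{\mathbb P}(\lambda_n),\qquad \Lambda_h=\frac2n\sum_{t=h+1}^n(X_t-X_{t-h})s_{t-h}.\tag{3.2}
$$

*Consequently $Q_m\xrightarrow{\mathcal L}\chi_m^2$ if $H>1/2$, and $Q_m=O_{\mathbb P}(1)$ if $H=1/2$.*

When the volatility is independent of the innovations, the shift in (3.2) can be estimated. For $p=q=1$, let

$$
\hat\psi_t=\frac1{\hat\tau}\Big\{\frac{\hat\alpha^+(\hat\eta_t^+)^{\hat\tau}+\hat\alpha^-(\hat\eta_t^-)^{\hat\tau}}{1-\hat\beta}-1\Big\},\qquad \hat R=\frac1n\sum_{t=1}^n\hat\psi_t^2,
$$

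$$
\tilde r_h=\hat r_h-(1-\hat\beta)\Big(4\hat R-\frac2n\sum_{t=1}^n\hat\psi_t\hat s_t\Big),\qquad \tilde Q_m=\frac{n\sum_{h=1}^m\tilde r_h^2}{(\hat\kappa-1)^2}.
$$

**Corollary 3.4.** *In the setting of Theorem 3.3, suppose that $(X_t)$ and $(\eta_t)$ are independent.*

*(a) Let the density of $\eta_t$ be proportional to $\exp\{-k_+(y^+)^\nu-k_-(y^-)^\nu\}$, with $k_\pm>0$ and $\nu\in[\underline\tau,\bar\tau]$. Then $\hat\tau\to\nu$ in probability. If $H\ge1/2$, then $Q_m\xrightarrow{\mathcal L}\chi_m^2$. If $H<1/2$, then*

$$
n^{-\frac{1-2H}{1+2H}}Q_m\xrightarrow{\ \mathbb P\ }m\Big\{\frac{(1-2H)\,x^*}{H\nu(\kappa-1)}\Big\}^2>0,\qquad x^*=\{2H\,\Gamma(2H+1)\nu V\}^{\frac1{2H+1}} .
$$

*(b) For every law allowed by* **A0**, *$\tilde Q_m\xrightarrow{\mathcal L}\chi_m^2$ if $H\ge1/2$. If $H<1/2$, then $\tilde Q_m\to\infty$ in probability and*

$$
\hat H=\Big\{2+\frac{\tilde r_1}{(1-\hat\beta)\hat R}\Big\}^{-1}\xrightarrow{\ \mathbb P\ }H .
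$$

These results are proved in Sections 5.3–5.5.

## 4. Illustration

**Volatility independent of the innovations.** Under independence and **A1**, the second ratio in **A2** has mean square $O(k/n)$, as one sees by conditioning on $(X_t)$. Hence $\ell=0$. Let $X_t=\mathcal X(t/n)$. The assumptions on $X$ hold in the two following cases.

- $\mathcal X=c_0+c_1B^H$, where $B^H$ is a fractional Brownian motion and $c_1\ne0$. Here $V=c_1^2$, because the correlation between distant Gaussian increments tends to zero.
- $d\mathcal X(u)=b(u)\,du+\varsigma(u)\,dB^{1/2}(u)$, where the initial value and the coefficients have bounded moments of all orders and $V=\int_0^1\varsigma^2>0$. The first ratio in **A2** is then an average of $k$ realised variances of mesh $k/n$.

**Volatility with leverage.** Let $(\eta_i,\xi_i)$ be iid pairs, where $\xi_i$ is centred, nondegenerate and has moments of all orders. Set

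$$
X_t=n^{-H}\sum_{i=-n}^{t-1}(t-i)^{H-1/2}\xi_i .
$$

Burkholder's inequality gives **A1**. In $X_t-X_{t-k}$, the terms with $t-i>Lk$ carry a fraction $O(L^{2H-2})$ of the variance. The remaining terms form an $Lk$-dependent sequence, to which the law of large numbers applies. Letting $L\to\infty$ gives **A2**, with

$$
V=\mathbb E\xi_0^2\Big[\frac1{2H}+\int_0^\infty\{(1+y)^{H-1/2}-y^{H-1/2}\}^2dy\Big],\qquad \ell(y)=\frac{\mathbb E(\xi_0\mid\eta_0=y)}{H+1/2}.
$$

Theorem 3.2 applies whatever the dependence between $\xi_i$ and $\eta_i$.

**The exchange rates.** Boubacar Maïnassara et al. (2022) accept the APGARCH(1,1) model at the 5% level for their four series and all $2\le m\le12$, with a different power for each series. Corollary 3.4(a) shows that both features can arise when returns have no effect at all on volatility. In that case the estimated power measures the shape of the innovation law. This is an asymptotic statement, and we make no claim about the process that generated those series.

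Our results give no rate for the remainder terms and exclude jumps in volatility. The chi-squared limits are proved only for $p=q=1$ and fixed $m$.

## 5. Appendix: Proofs

The letters $c,C$ denote positive constants that may change from line to line, and "w.h.p." means with probability tending to one. Fix $\rho\in(2,3]$ with $\rho\max(2,\bar\tau)<r$. Then $s$, $\psi$ and the derivatives of $\psi$ in $(\tau,\pi)$ have envelopes in $L^\rho$. We use repeatedly that

$$
(k/n)^H=\sqrt{\lambda_n}\,(k\lambda_n)^H,\qquad n^{-H}+n^{-1/2}=o(\sqrt{\lambda_n}),\qquad n_0\lambda_n\ge n^{1/12}.
$$

By **A1** and Kolmogorov's criterion, $\max_t|X_t|=O_{\mathbb P}(1)$. Clipping $X_t$ to $[-M,M]$ preserves **A0** and **A1**, and changes the sample with arbitrarily small probability when $M$ is large. We may therefore assume $|X_t|\le M$ in all moment bounds. Constants may depend on $M$.

Write $\mathbb P_nF=n^{-1}\sum_{t=1}^nF_t$, $|F|_d=(\mathbb P_n|F|^d)^{1/d}$ and $|F|_*=n^{-1}\sum_{t=2n_0+1}^n|F_t|$. Put

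$$
Z_t=\zeta_t^\tau,\quad v_t=\sigma_t^\tau,\quad z_t=\frac{Z_t/v_t-1}\tau,\quad U_t=\frac{\sigma_t^2}{\zeta_t^2}=(1+\tau z_t)^{-2/\tau},\quad u_t=U_t-1 .
$$

In averages involving lagged values of $z$, $U$ or $u$, terms with an index below 1 are omitted. With $\mathcal K(U)=U-1-\log U$, the QMLE minimises

$$
\mathcal L_n(\vartheta)=\mathbb P_n(\eta^2u-\log U)=\mathbb P_n\mathcal K(U)+\mathbb P_n(su).
$$

Let $G_i(y)=\alpha_i^+(y^+)^\tau+\alpha_i^-(y^-)^\tau$ and $\Xi_t=\{\omega+\sum_iG_i(\varepsilon_{t-i})\}1_{t\ge-n_0}$. Then

$$
Z_t=\sum_{j\ge0}\phi_j\Xi_{t-j},\tag{5.1}
$$

where $\phi_j\in[0,1]$ is the probability of visiting $j$ for a walk that starts at 0, makes a step $i$ with probability $\beta_i$, and is otherwise killed.

The first numerator in **A2** is at most four times the empirical variance of $X$. Since $k/n$ may tend to zero arbitrarily slowly and $V>0$, the inverse of this variance is $O_{\mathbb P}(1)$. The same holds for $v$, uniformly in $\tau$. As $v$ is bounded, we obtain, uniformly in $\tau$ and in real $y_1,y_2$,

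$$
|y_1|+|y_2|\le O_{\mathbb P}(1)\,|y_1+y_2v|_* .\tag{5.2}
$$

### 5.1. Technical results on the APGARCH filter

**Lemma 5.1.** *Fix $h\ge0$, a constant $M_0$ and a Lipschitz function $\Phi$. Let $f_t=f(\eta_t,\dots,\eta_{t-h})$ be centred and in $L^{r/2}$, and let $F_t=\Phi(U_{t-h}\wedge M_0)$. Then*

$$
\sup_{\vartheta\in\Delta}\frac{|\mathbb P_n(fF)|}{|F|_2^2+\lambda_n}=o_{\mathbb P}(1).
$$

*Proof.* Put $L=n^{2/r}$. W.h.p. $\max_t|f_t|\le L$, and then $f_t=f_t'+O(L/n)$, where $f'_t$ is the centred version of $f_t1_{|f_t|\le L}$. Choose $\epsilon=c/L$ so that $|\epsilon f_t'F_t|\le1$. The variable $F_t$ is $\mathcal F_{t-h-1}$-measurable, and $e^y\le1+y+y^2$ on $[-1,1]$. Hence

$$
\mathbb E\exp\sum_t\big(\pm\epsilon f_t'F_t-\epsilon^2F_t^2\,\mathbb Ef_t^2\big)\le1
$$

when $t$ runs through a residue class modulo $h+1$. Markov's inequality and a union bound give, w.h.p. and on a grid of $\Delta$ of mesh $n^{-5}$,

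$$
|\mathbb P_n(fF)|\le C\big(|F|_2^2/L+Ln^{-1}\log n\big).
$$

By (5.1), the Lipschitz constant of $\vartheta\mapsto F_t$ is $O_{\mathbb P}(n^3)$, uniformly in $t$. The bound therefore extends to $\Delta$. Finally $Ln^{-1}\log n=o(\lambda_n)$ because $r>4H+2$. ∎

To $\vartheta\in\Delta$ we attach the order $(1,1)$ parameter

$$
\vartheta^\circ=\Big(\omega^\circ,\ \frac{\sum_i\alpha_i^+}{\bar p},\ \frac{\sum_i\alpha_i^-}{\bar p},\ 1-\lambda,\ \tau\Big),\qquad \omega^\circ=\frac\omega{\bar p}.
$$

It has the same $\lambda$, $a$ and $\theta$ as $\vartheta$. For $K>1$, let $\Delta_n(K)$ be the set of order $(1,1)$ parameters with

$$
\omega=x_1\lambda\sqrt{\lambda_n},\qquad a=\lambda(1+x_2\sqrt{\lambda_n}),\qquad 0\le x_1\le K,\quad|x_2|\le K,\quad K^{-1}\le x\le K .
$$

For large $n$ it is a subset of $\Delta$, the other coefficients being zero. Constants may depend on $K$. The symbol $\partial$ denotes a first derivative in the coordinates $(x_1,x_2,\log x,\tau,\pi)$.

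**Lemma 5.2.** *W.h.p., $Z_t(\vartheta)\ge c$ for all $1\le t\le n$ and all $\vartheta\in\Delta$ such that $\vartheta^\circ\in\Delta_n(K)$.*

*Proof.* The killing probability is at most $pK\lambda_n$ and the steps are at most $p$. So the sum of the $\phi_j$ over any $p$ consecutive integers of $[0,1/\lambda_n]$ is at least $c$. Choose $c_0>0$ with $\mathbb P(\pm\eta_t>c_0)>0$. By Hoeffding's inequality, w.h.p. every window of length $1/\lambda_n$ contains at least $c/\lambda_n$ disjoint runs of $p+q$ innovations above $c_0$, and as many below $-c_0$. Then (5.1) gives $Z_t\ge c\lambda_n^{-1}\sum_i(\alpha_i^++\alpha_i^-)\ge c$. ∎

Define $[\![F]\!]_d=\max_t\big\|\sup_{\Delta_n(K)}|F_t|\big\|_d$, the maximum being over $1\le t\le n$. To bound this norm for a martingale sum, we combine Burkholder's inequality $\|\sum d_j\|_\rho^2\le C\sum\|d_j\|_\rho^2$ with

$$
\sup_{x,\tau}|F|\le C\iint\big(|F|+|\partial_xF|+|\partial_\tau F|+|\partial_x\partial_\tau F|\big)\,dx\,d\tau .\tag{5.3}
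$$

The sums in question are affine in $\pi$. Cutting the sample into blocks of length $k$ also gives

$$
\mathbb E\sup|\mathbb P_n(FG)|\le[\![F]\!]_2\Big[\!\!\Big[\frac1k\sum_{j=0}^{k-1}G_{t-j}\Big]\!\!\Big]_2+[\![G]\!]_2\Big(\max_{j<k}[\![F_t-F_{t-j}]\!]_2+\frac kn[\![F]\!]_2\Big).\tag{5.4}
$$

Let $w_j=\lambda(1-\lambda)^{j-1}$ for $j\ge1$. Let $Y_t=\lambda\sum_{-n_0\le i<t}\psi(\eta_i)-X_t$, extended as a constant to $t<-n_0$. Set

$$
e_t=\sum_{j\ge1}w_j(Y_t-Y_{t-j}),\qquad b_t=\frac{\sqrt{\lambda_n}}\tau\Big(\frac{x_1}{v_t}+x_2\Big).
$$

Direct computation shows that

$$
e_{t+1}-e_t=\lambda\{\psi(\eta_t)-e_t\}-(X_{t+1}-X_t),\qquad \lambda\sum_{j=1}^ke_{t-j}=\sum_{j\ge1}w_j(Y_{t-j}-Y_{t-j-k}).\tag{5.5}
$$

By **A1** and (5.3), for all $k\ge1$ and $j\ge0$,

$$
[\![Y_{t-j}-Y_{t-j-k}]\!]_\rho+[\![\partial(Y_{t-j}-Y_{t-j-k})]\!]_\rho\le C\sqrt{\lambda_n}\,\{(k\lambda_n)^{1/2}+(k\lambda_n)^H\}.\tag{5.6}
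$$

**Lemma 5.3.** *We have $[\![e]\!]_\rho+[\![z]\!]_\rho=O(\sqrt{\lambda_n})$ and*

$$
[\![z-b-e]\!]_2+[\![e_t-e_{t-1}]\!]_2=o(\sqrt{\lambda_n}).
$$

*The same bounds hold after applying $\partial$. Moreover $\sup_{\Delta_n(K)}|\mathbb P_n(be)|=o_{\mathbb P}(\lambda_n)$.*

*Proof.* The weights $w_j$ and their first two derivatives in $x$ are bounded by $C\lambda_ne^{-cj\lambda_n}$. Hence lags $j>n_0$ contribute less than any power of $n^{-1}$, and the bounds on $e$ follow from (5.5) and (5.6). Up to those negligible terms, with sums over $j\le n_0$,

$$
\begin{aligned}
z_t-b_t-e_t={}&\sum_jw_j\Big\{\frac a\lambda\,\frac{v_{t-j}/v_t-1}\tau-(X_{t-j}-X_t)\Big\}+\Big(\frac{av_{t-n_0}}{\lambda v_t}-1\Big)\sum_jw_j\psi(\eta_{t-j})\\
&+\frac a{\lambda v_t}\sum_jw_j(v_{t-j}-v_{t-n_0})\psi(\eta_{t-j}).
\end{aligned}
$$

The expression in braces is $O(\sqrt{\lambda_n}|X_t-X_{t-j}|+|X_t-X_{t-j}|^2)$, so the first term is $O(\lambda_n)$ in $[\![\cdot]\!]_\rho$. The other two sums are martingale sums. By (5.3), their $[\![\cdot]\!]_\rho$ norms are $O(\sqrt{\lambda_n})$ and $O(\sqrt{\lambda_n}(n_0/n)^H)$. The factor in parentheses is bounded and is $o(1)$ in every $[\![\cdot]\!]_d$. Hölder's inequality now gives the bounds on $z$ and $z-b-e$. The derivative of each factor obeys the same bound as the factor itself, which proves the statement for $\partial$.

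For the last claim, apply (5.4) with $F=b$, $G=e$ and $k=n_0$. The block averages of $e$ are $o(\sqrt{\lambda_n})$ by (5.5) and (5.6). The increments of $b$ are $o(\sqrt{\lambda_n})$ by **A1**. ∎

Put $\check z_t=\operatorname{sign}(z_t)\sqrt{\mathcal K(U_t)/2}$. On the event of Lemma 5.2, $u_t$ is bounded, it is a Lipschitz function of $\check z_t$, and

$$
|u_t+2z_t|+|\check z_t-z_t|\le C|z_t|(|z_t|\wedge1).\tag{5.7}
$$

Since $\rho>2$, the right side is $o(\sqrt{\lambda_n})$ in $[\![\cdot]\!]_2$.

**Lemma 5.4.** *(a) For $k\le n_0$ and $f,f'\in\{s,\psi,\partial_\tau\psi,\partial_\pi\psi\}$,*

$$
\mathbb E\sup_{\tau,\pi}\big|k^{-1}\mathbb P_n\{S^k(f)S^k(f')\}-\langle f,f'\rangle\big|\le C(k/n)^c .
$$

*(b) Let $T_t^k=\sum_{j=1}^kv_{t-j}\psi(\eta_{t-j})$. W.h.p., $c\sqrt k\le|T^k|_*\le C\sqrt k$ for all $(\tau,\pi)$ and all powers of two $k\le n_0$.*

*Proof.* (a) Fix $(\tau,\pi)$ and split the average into residue classes modulo $k$. Within a class the terms are independent and bounded in $L^{\rho/2}$. The von Bahr–Esseen inequality, $\mathbb E|\sum d_j|^d\le2\sum\mathbb E|d_j|^d$ for independent centred terms and $1\le d\le2$, bounds the mean deviation by $C(k/n)^{1-2/\rho}$. By (5.3), the Lipschitz constant in $(\tau,\pi)$ has bounded expectation. A grid of mesh $(k/n)^c$, with $c=(1-2/\rho)/3$, gives the claim.

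(b) The same argument compares $|S^k(\psi)|_*/\sqrt k$ with its expectation. This expectation lies in $[c,C]$, since $S^k_t(\psi)/\sqrt k$ has variance bounded below and is bounded in $L^\rho$. By (5.3), $T_t^k-v_{t-k}S_t^k(\psi)$ is $O(\sqrt k(k/n)^H)$ in $[\![\cdot]\!]_\rho$. The sum of these relative errors over the powers of two up to $n_0$ tends to zero. ∎

**Lemma 5.5.** *Let $y>0$ and $k=\lceil y/\lambda_n\rceil$. Uniformly on $\Delta_n(K)$, in probability,*

$$
\lambda_n^{-1}|e|_2^2\to P(\theta),\qquad \lambda_n\mathbb P_n\Big\{S_t^k(s)-2\sum_{j=1}^ke_{t-j}\Big\}^2\to(\kappa-1)y+2A_\theta(y).
$$

*Proof.* Here we use the unclipped $X$, for which (5.6) also holds. If $l\lambda_n\to y'>0$, then **A2** and Lemma 5.4(a) give

$$
\lambda_n^{-1}\mathbb P_n(Y_t-Y_{t-l})^2\to\gamma_\theta(y'),\qquad \mathbb P_n\{S_t^l(s)(Y_t-Y_{t-l})\}\to\varphi_\theta(y').
$$

By (5.6), the Lipschitz constants in $\theta$ are bounded in probability and the suprema are uniformly integrable. The convergence is thus uniform in $\theta$ and holds in $L^1$. It is unaffected by time shifts of order $1/\lambda_n$. By (5.6) and dominated convergence, averages over lags with weights $w_j$ converge to integrals against the density $xe^{-xu}$.

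Let $E,E'$ be independent with this density. Then $E-E'$ has density $\frac x2e^{-x|u|}$, and $|E-E'|$ has the law of $E$. The first limit follows from

$$
e_t^2=\sum_jw_j(Y_t-Y_{t-j})^2-\frac12\sum_{i,j}w_iw_j(Y_{t-i}-Y_{t-j})^2 .
$$

For the second limit, use (5.5) and expand the square. The term $S_t^k(s)^2$ contributes $(\kappa-1)y$. By polarisation, $\lambda_n^{-1}$ times the average product of two increments of $Y$ of length $k$, at offset $u/\lambda_n$, tends for almost every $u$ to

$$
\tfrac12\gamma_\theta(|u+y|)+\tfrac12\gamma_\theta(|u-y|)-\gamma_\theta(|u|).
$$

Integration gives twice the first term of $A_\theta(y)$.

It remains to treat the cross term. Suppose that $l\le k$ and that $F_t$ is $\mathcal F_{t-l-1}$-measurable with $\|F_t\|_2=O(\sqrt{\lambda_n})$. The products $F_tS_t^l(s)$ are then centred and uncorrelated at distances $l$ or more, so their average is $O_{\mathbb P}(\sqrt{k/n})$. This shows that $\mathbb P_n\{S_t^k(s)(Y_{t-j}-Y_{t-j-k})\}$ is negligible for $j\ge k$. For $j<k$, write $S_t^k=S_t^j+S_{t-j}^{k-j}$ and split the increment of $Y$ at $t-k$. Only $S_{t-j}^{k-j}(s)(Y_{t-j}-Y_{t-k})$ survives. The limit for $j\lambda_n\to u$ is therefore $\varphi_\theta((y-u)^+)$, uniformly in $\theta$ as before. Integration gives twice the second term of $A_\theta(y)$. ∎

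Lemmas 5.1–5.3 and 5.5, together with (5.7), yield, uniformly on $\Delta_n(K)$,

$$
|z|_2^2=|b|_2^2+\lambda_nP(\theta)+o_{\mathbb P}(\lambda_n),\qquad \mathcal L_n=2|z|_2^2+o_{\mathbb P}(\lambda_n).\tag{5.8}
$$

### 5.2. Proof of Theorem 2.1

All quantities are evaluated at $\hat\vartheta_n$, and hats are omitted. The proof has three steps.

**(i) A first bound on the filtering error.**

By (5.8), $\mathcal L_n(\hat\vartheta_n)\le O_{\mathbb P}(\lambda_n)$. For $M_0\ge2$, let $\Upsilon_t=\log^+\{1/(M_0\eta_t^2)\}$. On $[M_0,\infty)$, the function $U\mapsto\eta_t^2U-\log U$ is at least its value at $M_0$ minus $\Upsilon_t$. Also $\mathcal K(U\wedge M_0)\ge(u^2\wedge1)/4$. Hence

$$
\eta_t^2u_t-\log U_t\ge\big(\tfrac14-\Upsilon_t\big)(u_t^2\wedge1)+s_t\{(U_t\wedge M_0)-1\}.
$$

The density of $\eta_t$ is bounded, so $\Upsilon_t$ has all moments and we can choose $M_0$ with $\mathbb E\Upsilon_t\le1/8$. Lemma 5.1, applied to $s_t$ and to $\Upsilon_t-\mathbb E\Upsilon_t$, gives $\mathbb P_n(u^2\wedge1)=O_{\mathbb P}(\lambda_n)$. Therefore $\mathbb P_n(z^2\wedge1)=O_{\mathbb P}(\lambda_n)$.

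Let $N=\{1\le t\le n:|z_t|>1\}$, so that $\#N=O_{\mathbb P}(n\lambda_n)$, and let $B=\sum_{j\le n/2}\phi_j$. For all but $2\#N$ of the indices $1\le i\le n/2$, we have $\sum_{j\le n/2}\phi_j1_{i+j\notin N}\ge B/2$. W.h.p. a positive proportion of these indices are preceded by $q$ innovations above $c_0$, and likewise below $-c_0$. By (5.1),

$$
Cn\ge\sum_{1\le t\le n,\ t\notin N}Z_t\ge cnB\Big\{\omega+\sum_i(\alpha_i^++\alpha_i^-)\Big\}.
$$

By the strong Markov property, any $\lfloor n/2\rfloor+1$ consecutive $\phi_j$ sum to at most $B$. Young's inequality applied to (5.1) then gives $n^{-1}\sum_{t=-n_0}^nZ_t^\rho=O_{\mathbb P}(1)$. By Hölder's inequality, $\mathbb P_n(|z|1_N)=O_{\mathbb P}(\lambda_n^{1-1/\rho})$. We conclude that

$$
|z|_1=O_{\mathbb P}(\sqrt{\lambda_n}),\qquad \mathbb P_n\{|z|(|z|\wedge1)\}=o_{\mathbb P}(\sqrt{\lambda_n}).\tag{5.9}
$$

**(ii) Localisation of the estimator.**

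Since $\Xi_t=Z_t-\sum_j\beta_jZ_{t-j}$, (5.9) and **A1** give $|\Xi_t-\Xi_{t-q}|_*=O_{\mathbb P}(\sqrt{\lambda_n})$. For a positive proportion of dates $t$, the last $q$ innovations exceed $c_0$ and the $q$ before them lie in $(0,c_0e^{-2M}/2)$. At such dates $\Xi_t-\Xi_{t-q}\ge c\sum_i\alpha_i^+$. The same argument applies to negative innovations, so $a=O_{\mathbb P}(\sqrt{\lambda_n})$.

Define the weighted average $(WF)_t=\bar p^{-1}\{F_t+\sum_{j=1}^{p-1}(\sum_{i>j}\beta_i)F_{t-j}\}$ and put

$$
\Omega_t=\frac1{\bar p}\sum_{i=1}^q\sum_{l=1}^{i-1}G_i(\varepsilon_{t-l}),\qquad \bar Z=WZ+\Omega .
$$

The recursion (1.1) becomes

$$
\bar Z_{t+1}-\bar Z_t+\lambda Z_t=\omega^\circ+a\,g(\varepsilon_t).\tag{5.10}
$$

We have $|\Omega|_1=O_{\mathbb P}(a)$ and $|Wv-v|_1=O_{\mathbb P}(n^{-H})$. So the mean of $|\bar Z_t-v_t|$ over $p\le t\le n$ is $O_{\mathbb P}(\sqrt{\lambda_n})$. Put $d_t=\omega^\circ+(a-\lambda)v_t$ and note that $g(\varepsilon_t)=v_t\{1+\tau\psi(\eta_t)\}$. Summing (5.10) over $k$ steps gives, simultaneously for all $k\le n_0$,

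$$
\Big|\sum_{j=1}^kd_{t-j}+a\tau T_t^k-(v_t-v_{t-k})\Big|_*\le O_{\mathbb P}(\sqrt{\lambda_n})(1+\lambda k).\tag{5.11}
$$

We use this inequality at three scales.

First let $k$ be the largest power of two not exceeding $n_0$, and put $\delta=\omega^\circ+|a-\lambda|$. By (5.2), **A1** and Lemma 5.4(b),

$$
\delta\le O_{\mathbb P}(1)\big\{\delta(k/n)^H+ak^{-1/2}+k^{-1}(k/n)^H+\sqrt{\lambda_n}(k^{-1}+\lambda)\big\}.
$$

Since $a\le\lambda+\delta$ and $k\lambda_n\to\infty$, this implies

$$
\delta\le\lambda\,O_{\mathbb P}(\sqrt{\lambda_n})+o_{\mathbb P}(\lambda_n^{3/2}).\tag{5.12}
$$

Next suppose that $\lambda\ge\lambda_n$, so that $a\ge\lambda/2$ w.h.p. Take a power of two $k\in(1/(2\lambda),1/\lambda]$. By **A1**, the sum of $|X_t-X_{t-l}|_*$ over all powers of two $l\le1/\lambda_n$ is $O_{\mathbb P}(\sqrt{\lambda_n})$. Then (5.11), (5.12) and Lemma 5.4(b) give $c\sqrt\lambda\le a\tau|T^k|_*=O_{\mathbb P}(\sqrt{\lambda_n})$. Hence $x=O_{\mathbb P}(1)$.

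Finally fix $L\ge1$ and take the power of two $k\in[L/\lambda_n,2L/\lambda_n)$. On the event $\{x\le1/L\}$, the same three bounds give

$$
|X_t-X_{t-k}|_*\le\sqrt{\lambda_n}\,\{B_n+o_{\mathbb P}(1)\},
$$

where $B_n=O_{\mathbb P}(1)$ does not depend on $L$. On the other hand, Hölder's inequality $|F|_*\ge|F^2|_*^{3/2}|F^4|_*^{-1/2}$, with **A1** and **A2**, gives

$$
|X_t-X_{t-k}|_*\ge L^H\sqrt{\lambda_n}\,\{V+o_{\mathbb P}(1)\}^{3/2}/B_n',
$$

where $\mathbb EB_n'^2\le C$ uniformly in $L$. Thus $\limsup_n\mathbb P(x\le1/L)\to0$ as $L\to\infty$.

In view of (5.12), $\vartheta^\circ\in\Delta_n(K)$ with probability arbitrarily close to one when $K$ and $n$ are large. From now on we work on this event and on that of Lemma 5.2.

**(iii) Reduction to the order $(1,1)$.**

A superscript $\circ$ refers to the filter with parameter $\vartheta^\circ$, at which $b$ and $e$ are also evaluated. Subtracting the recursion for $Z^\circ$ from (5.10) gives

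$$
\bar Z_t-Z_t^\circ=\sum_jw_j(\Omega+WZ-Z)_{t-j}.
$$

With $w_0=0$ we have $\sum_j|w_j-w_{j-1}|=2\lambda$. Summation by parts and Young's inequality then give $|\bar Z-Z^\circ|_1=O_{\mathbb P}(\lambda_n)$. In the rest of this step, averages involving $W$ are taken over $p\le t\le n$. By **A1** and Hölder's inequality, $|Wz-z^\circ|_1=O_{\mathbb P}(\lambda_n+n^{-H})$. By (5.7) and (5.9), it follows that

$$
|W\check z-z^\circ|_1=o_{\mathbb P}(\sqrt{\lambda_n}).
$$

Since $u$ is bounded, step (i) and Lemma 5.1 give $\mathcal L_n(\hat\vartheta_n)=2|\check z|_2^2+o_{\mathbb P}(\lambda_n)$. In particular $|W\check z-z^\circ|_2=O_{\mathbb P}(\sqrt{\lambda_n})$. By interpolation, this difference is $o_{\mathbb P}(\sqrt{\lambda_n})$ in the norm $|\cdot|_{\rho/(\rho-1)}$. As $|z^\circ|_\rho=O_{\mathbb P}(\sqrt{\lambda_n})$, we get $\mathbb P_n\{(W\check z-z^\circ)z^\circ\}=o_{\mathbb P}(\lambda_n)$.

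By Lemma 5.3, $|z_t^\circ-z_{t-1}^\circ|_2=o_{\mathbb P}(\sqrt{\lambda_n})$, so $W$ can be dropped from this scalar product. With (5.8), this gives

$$
\tfrac12\mathcal L_n(\hat\vartheta_n)=|\check z-z^\circ|_2^2+|b|_2^2+\lambda_nP(\hat\theta)+o_{\mathbb P}(\lambda_n).
$$

Compare with a parameter having $x_1=x_2=0$ and $\theta\in\mathcal M$. It lies in $\Delta_n(K)$ with probability close to one for large $K$. By (5.8), the left side is at most $\lambda_n\min P+o_{\mathbb P}(\lambda_n)$. Hence $P(\hat\theta)\to\min P$, which implies $\operatorname{dist}(\hat\theta,\mathcal M)\to0$, and the two squared norms are $o_{\mathbb P}(\lambda_n)$.

By (5.2), $x_1$ and $x_2$ are $o_{\mathbb P}(1)$. By (5.7), Lemma 5.3 and the Lipschitz dependence of $u$ on $\check z$,

$$
|u-u^\circ|_2+|u+2e|_2=o_{\mathbb P}(\sqrt{\lambda_n}).\tag{5.13}
$$

Lemma 5.5 now gives $|u|_2^2=4\lambda_n\min P+o_{\mathbb P}(\lambda_n)$. ∎

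### 5.3. Proofs of Theorems 3.1 and 3.2

We have $\hat s=s+u+su$. Since $u$ is bounded, $|u|_2=o_{\mathbb P}(1)$ and $r>4$, Hölder's inequality gives $|\hat s-s|_2=o_{\mathbb P}(1)$. Hence $\hat\kappa\to\kappa$ and $\hat r_0\to\kappa-1$ in probability.

Extend sequences by zero outside $[1,n]$ and put $(\mathcal AF)_t=k^{-1}\sum_{j=1}^kF_{t-j}$. In $|\mathcal AF|_2$ we sum over all $t\in\mathbb Z$. Then $|\mathcal AF|_2\le|F|_2$ and

$$
k|\mathcal A\hat s|_2^2=\hat r_0+2\sum_{h=1}^{k-1}(1-h/k)\hat r_h .\tag{5.14}
$$

**(i) The product $su$ is negligible.**

Let $L=k^\epsilon$ with $1/(r-2)<\epsilon<1/2$. By Bernstein's inequality, w.h.p. $\mathcal A(\eta^41_{\eta^2\le L})_t\le2\kappa$ for all $t$. The variable $\mathcal A(\eta^21_{\eta^2>L})_t$ has mean $O(L^{1-r/2})=o(k^{-1/2})$ and variance $o(1/k)$. The Cauchy–Schwarz inequality within each window therefore gives

$$
|\mathcal A(sF)|_2\le C|F|_2+o_{\mathbb P}(\sqrt{\lambda_n}),\tag{5.15}
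$$

simultaneously for all sequences $F$ bounded by a given constant.

Take a finite grid of mesh $\epsilon'$ in the coordinates of $\Delta_n(K)$, and let $M_0$ be the bound on $U$ from Lemma 5.2. At a grid point, $u'=(U\wedge M_0)-1$ is predictable with $\|u'_t\|_2=O(\sqrt{\lambda_n})$. Hence $|\mathcal A(su')|_2=O_{\mathbb P}(\sqrt{\lambda_n/k})$. At the grid point nearest to $\vartheta^\circ$, Lemma 5.3 and (5.13) give $|u-u'|_2\le\epsilon'O_{\mathbb P}(\sqrt{\lambda_n})+o_{\mathbb P}(\sqrt{\lambda_n})$. Apply (5.15) to $F=u-u'$ and let $\epsilon'\to0$. We obtain $|\mathcal A(su)|_2=o_{\mathbb P}(\sqrt{\lambda_n})$.

By this bound and (5.13), $\hat s$ may be replaced by $s-2e$ on the left of (5.14). The windows that overlap an end of the sample contribute $O_{\mathbb P}(k/n)$. Lemma 5.5 then proves (3.1).

**(ii) The function $A_\theta$.**

The function $F(y)=\int_{\mathbb R}e^{-x|u|}\gamma_\theta(|y+u|)\,du$ satisfies $F''=x^2F-2x\gamma_\theta$ and $xF(0)=4P(\theta)$. The function $I(y)=\int_0^ye^{-xu}\varphi_\theta(y-u)\,du$ satisfies $I'=\varphi_\theta-xI$. Since $A_\theta=\{F-F(0)\}/x-2I$, we find, for $y>0$,

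$$
\begin{aligned}
A_\theta''-x^2A_\theta={}&\mu(\theta)+2x^2\langle\psi,s-\psi\rangle y+(2H+1)\langle s,\ell\rangle y^{H-1/2}\\
&+2x\langle2\psi-s,\ell\rangle y^{H+1/2}-2Vy^{2H}.
\end{aligned}
$$

If $H\ne1/2$, the exponent $2H$ differs from the four others and its coefficient is nonzero. So $A_\theta$ vanishes on no interval.

If $H=1/2$ and $\theta\in\mathcal M$, then (2.1) gives $V=x^2\|\psi\|^2$ and $P=x\|\psi\|^2-\langle\psi,\ell\rangle$. The right side reduces to $\{\mu(\theta)+2\langle s,\ell\rangle\}(1-xy)$. Solving with $A_\theta(0)=A_\theta'(0)=0$ completes the proof of Theorem 3.1.

**(iii) Rejection when $H<1/2$.**

Let $y_1,y_2,\dots$ be dense in $(0,y_0)$, where $0<y_0<\liminf m\lambda_n$. By step (ii) and the compactness of $\mathcal M$, almost surely $\min_{\theta\in\mathcal M}\max_{i\le L}|A_\theta(y_i)|>0$ for all large $L$. By (3.1) and the Cauchy–Schwarz inequality, for each fixed $L$,

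$$
\max_{i\le L}\frac{A_{\hat\theta}(y_i)^2}{y_i^2}\le\frac{y_0}{\lambda_n}\sum_{h=1}^m\hat r_h^2+o_{\mathbb P}(1).
$$

By Theorem 2.1, $Q_m^{\rm BP}/(n\lambda_n)$ is therefore bounded away from zero in probability. This gives $Q_m^{\rm BP}/m\to\infty$, while the critical value is equivalent to $m$. Finally, when $\hat\kappa>1$ and $\hat D$ is positive definite, $\hat D\le(\hat\kappa-1)^2I_m$ implies $Q_m\ge Q_m^{\rm BP}$. ∎

### 5.4. Proof of Theorem 3.3

Here $\vartheta=\vartheta^\circ$. We work on $\Delta_n(K)$ and on the event of Lemma 5.2.

**(i) Expansion of $\hat r_h$.**

We start from the identity

$$
\begin{aligned}
\hat s_t\hat s_{t-h}={}&s_ts_{t-h}+u_{t-h}^2+(s_t\eta_{t-h}^2+\eta_t^2s_{t-h})u_{t-h}+(\eta_t^2\eta_{t-h}^2-1)u_{t-h}^2\\
&+\eta_t^2(U_t-U_{t-h})(s_{t-h}+\eta_{t-h}^2u_{t-h}).
\end{aligned}
$$

By Lemma 5.1 and Theorem 2.1, the first line averages to $r_h+4\lambda_nP(\hat\theta)+o_{\mathbb P}(\lambda_n)$.

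For the second line, let $z_t^*=\sup_{\Delta_n(K)}|z_t|$ and $\Gamma_t=1+\sum_{j=1}^h|\eta_{t-j}|^{\bar\tau}$. Set

$$
\epsilon_t=1\wedge\Big(\sqrt{\lambda_n}+\lambda_n\Gamma_t+z_{t-h}^*+\max_{0\le j\le h}|X_{t-j}-X_{t-h}|\Big).
$$

The recursion gives $Z_t/Z_{t-h}\ge\beta^h$ and

$$
\frac{Z_t}{Z_{t-h}}-1=\sum_{j=1}^h\beta^{j-1}\Big\{\frac{\omega+av_{t-j}g(\eta_{t-j})}{Z_{t-h}}-\lambda\Big\}=\tau\lambda S_t^h(\psi)+O(\lambda_n\Gamma_t\epsilon_t).
$$

Since $U_t=U_{t-h}e^{2(X_t-X_{t-h})}(Z_t/Z_{t-h})^{-2/\tau}$, the second line equals

$$
2\eta_t^2s_{t-h}\{X_t-X_{t-h}-\lambda S_t^h(\psi)\}+O\{\eta_t^2(1+\eta_{t-h}^2)R_t\},
$$

where $R_t=|X_t-X_{t-h}|(|X_t-X_{t-h}|+z_{t-h}^*)+\lambda_n\Gamma_t\epsilon_t$.

The remainder has expectation $o(\lambda_n)$. For the first part of $R_t$, Hölder's inequality gives the bound $O(n^{-H}\sqrt{\lambda_n})$. For the second part, $\eta_t^2(1+\eta_{t-h}^2)\Gamma_t$ has a fixed law, which is integrable because $2+\bar\tau<r$, while $\epsilon_t\le1$ tends to zero in probability uniformly in $t$.

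The average of $2\eta_t^2s_{t-h}(X_t-X_{t-h})$ differs from $\Lambda_h$ by a martingale average, which is $O_{\mathbb P}(n^{-H-1/2})=o_{\mathbb P}(\lambda_n)$. By the uniform law of large numbers, the average of $\eta_t^2s_{t-h}S_t^h(\psi)$ tends to $\langle\psi,s\rangle$. This proves (3.2).

**(ii) Invertibility of $\hat J$.**

The matrix $\hat C_m\hat J^{-1}\hat C_m'$ is unchanged by an invertible linear transformation of the gradient. We may thus use $\lambda_n^{-1/2}\partial\log\zeta_t$. We have $\log\zeta_t=X_t+\tau^{-1}\log(1+\tau z_t)$ and $x_1,x_2=o_{\mathbb P}(1)$. By Lemma 5.3, this gradient differs by $o_{\mathbb P}(1)$ in $|\cdot|_2$ from

$$
\mathbf d_t=\Big(\frac1{\tau v_t},\ \frac1\tau,\ \frac{x\partial_xe_t}{\sqrt{\lambda_n}},\ \frac{\partial_\tau e_t}{\sqrt{\lambda_n}},\ \frac{\partial_\pi e_t}{\sqrt{\lambda_n}}\Big)'.
$$

The functions $\psi,\partial_\tau\psi,\partial_\pi\psi$ are linearly independent under the law of $\eta_t$. Indeed, they span the same space as $g-1,\partial_\tau g,\partial_\pi g$, and the density is positive near zero. Only $g-1$ has a nonzero limit at zero, only $\partial_\tau g$ contains a term $|y|^\tau\log|y|$, and $\partial_\pi g\ne0$. By compactness, their Gram matrix is uniformly positive definite.

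Let $\mathbf a=(a_1,\dots,a_5)'$ be a unit vector, and let $\bar a$ be the norm of $(a_3,a_4,a_5)$. Put

$$
F_t=a_3x\partial_xe_t+a_4\partial_\tau e_t+a_5\partial_\pi e_t,\qquad f=a_3\psi+a_4\partial_\tau\psi+a_5\partial_\pi\psi .
$$

Differentiating (5.5) gives $F_{t+1}-F_t=\lambda\{f(\eta_t)-F_t-a_3e_t\}$. Sum this identity over $k=\lceil\epsilon/\lambda_n\rceil$ steps. The increments of $1/v_t$ over $k$ steps are $o_{\mathbb P}(1)$ in $|\cdot|_2$. Lemmas 5.3 and 5.4(a) therefore give, uniformly in $\mathbf a$,

$$
2|\mathbf a'\mathbf d|_2\ge\bar a\,(c\sqrt\epsilon-\epsilon B_n)-o_{\mathbb P}(1),
$$

where $B_n=O_{\mathbb P}(1)$ does not depend on $\epsilon$. Taking $\epsilon$ small shows that $\bar a\le O_{\mathbb P}(1)|\mathbf a'\mathbf d|_2+o_{\mathbb P}(1)$. By (5.2), $|a_1|+|a_2|\le O_{\mathbb P}(1)(|\mathbf a'\mathbf d|_2+\bar a)$. Since $\mathbf a$ is a unit vector, the smallest eigenvalue of $\mathbb P_n(\mathbf d\mathbf d')$ is bounded away from zero in probability.

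**(iii) Limit of $\hat D$ and conclusion.**

Apply (5.4) with $G_t=s_{t-h}$, with $F$ a component of $\mathbf d$, and with $k$ fixed. By Lemma 5.3 and **A1**, the bound is $Ck^{-1/2}+o(1)$. Hence $\mathbb P_n(s_{t-h}\mathbf d_t)=o_{\mathbb P}(1)$, and the same holds with $\hat s$ in place of $s$. With step (ii), this gives $\hat C_m\hat J^{-1}\hat C_m'=o_{\mathbb P}(1)$, so $\hat D\to(\kappa-1)^2I_m$.

By the martingale central limit theorem, $\sqrt n(r_1,\dots,r_m)'$ converges in law to $\mathcal N(0,(\kappa-1)^2I_m)$. By **A1**, $\Lambda_h=O_{\mathbb P}(n^{-H})$. Both $n^{-H}$ and $\lambda_n$ are $o(n^{-1/2})$ if $H>1/2$, and both equal $n^{-1/2}$ if $H=1/2$. The statements on $Q_m$ follow from (3.2). ∎

### 5.5. Proof of Corollary 3.4

Under independence, $\ell=0$ (see Section 4) and $\Lambda_h=O_{\mathbb P}(n^{-H-1/2})=o_{\mathbb P}(\lambda_n)$. By (2.1), the points of $\mathcal M$ minimise $\|\psi\|$ and satisfy

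$$
x^{2H+1}=\frac{2H\,\Gamma(2H+1)V}{\|\psi\|^2},\qquad 4P(\theta)=\Big(2+\frac1H\Big)x\|\psi\|^2 .
$$

Hence (3.2) becomes

$$
\hat r_h=r_h+(1-\hat\beta)\Big\{\Big(2+\frac1H\Big)\|\psi\|^2-2\langle\psi,s\rangle\Big\}+o_{\mathbb P}(\lambda_n),\tag{5.16}
$$

with $\psi$ evaluated at $\hat\theta$.

(a) Let $g^*(y)=\nu\{k_+(y^+)^\nu+k_-(y^-)^\nu\}$. Integration by parts gives $\langle f,g^*-1\rangle=\mathbb E\{\eta_t\,(df/dy)(\eta_t)\}$ for $f\in\{1,s,\psi\}$. The choice $f=1$ shows that $\mathbb Eg^*(\eta_t)=1$, so $\psi^*=(g^*-1)/\nu$ belongs to our family, with $\tau=\nu$. The other two choices give $\langle s,\psi^*\rangle=2/\nu$ and $\langle\psi,\psi^*\rangle=1/\nu$ for every $\psi$. Therefore

$$
\|\psi\|^2=\frac1\nu+\|\psi-\psi^*\|^2 .
$$

Thus $\mathcal M$ is a single point, with $\tau=\nu$ and $x=x^*$. Equation (5.16) reads

$$
\hat r_h=r_h+\lambda_n\frac{(1-2H)x^*}{H\nu}+o_{\mathbb P}(\lambda_n).
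$$

The claims follow from Theorem 3.3 and $n\lambda_n^2=n^{(1-2H)/(1+2H)}$.

(b) We have $\hat\psi_t=\{(a/\lambda)g(\eta_t)U_t^{\tau/2}-1\}/\tau$. Since $U$ is bounded and $|u|_2=o_{\mathbb P}(1)$, Hölder's inequality gives $|\hat\psi-\psi(\eta)|_2=o_{\mathbb P}(1)$. By the uniform law of large numbers, $\hat R-\|\psi\|^2$ and $\mathbb P_n(\hat\psi\hat s)-\langle\psi,s\rangle$ are $o_{\mathbb P}(1)$. Then (5.16) gives

$$
\tilde r_h=r_h+(1-\hat\beta)\hat R\Big(\frac1H-2\Big)+o_{\mathbb P}(\lambda_n).
$$

The ratio $(1-\hat\beta)\hat R/\lambda_n$ converges in probability to a positive limit. So $\tilde r_h=r_h+o_{\mathbb P}(n^{-1/2})$ when $H\ge1/2$, and the second term dominates when $H<1/2$. ∎
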